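# Learning Random Regular Graphs Without the Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen studied how to learn a random regular graph from pairs $(x,v)$, where $x$ is a random path and $v$ is its endpoint. We ask what can be learned when the path is erased and only $v$ remains. Our paths have a uniform start and a geometric length, so the learner sees only samples from PageRank. We answer the question for all eight of Chen's graph models at every fixed degree $s\ge3$. Six models cannot be recovered exactly from polynomially many endpoints. The two in-regular models can be recovered exactly, in polynomial time. For them, $n^{2s+3+o(1)}$ endpoints are necessary and sufficient for exact recovery, and $n^{2s+1+o(1)}$ for recovering almost all edges. We also show that one PageRank vector, known to $O(\log n)$ bits per entry, determines almost every simple $s$-in-regular digraph. The main tool is an anti-concentration theorem for sums of PageRank values that holds at every polynomial scale.

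## 1 Introduction

A random walk carries information about its graph both in the steps it takes and in the place where it stops. Chen [3] studied random walks on the eight models in Table 1 and extended an algorithm of Angluin and Chen [1] to the four with fixed out-degree. Under a full-rank hypothesis, that algorithm recovers the edges from correlations between the endpoint of a path and its last $\Theta(\log n)$ edge labels. The other four models have no common alphabet of edge labels, and no algorithm is given for them.

We ask whether the steps are needed at all: *which random regular graphs can be learned from endpoints alone?* Such a learner never sees an edge traversed, and it does not know where a walk began. It can estimate just one number per vertex, to polynomial accuracy.

The answer is that exactly the in-regular models can be learned in this way. We also determine the exponent of their sample complexity.

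| Model | Notation | Learning algorithm in [3] | Endpoints needed for exact recovery |
|---|---|---|---|
| Out-regular (multigraph, simple) | $\mathrm{RMG}^+(s)$, $\mathrm{RSG}^+(s)$ | yes | no polynomial number suffices |
| In-regular (multigraph, simple) | $\mathrm{RMG}^-(s)$, $\mathrm{RSG}^-(s)$ | no | $n^{2s+3+o(1)}$ |
| $s$-in $s$-out (multigraph, simple) | $\mathrm{RMG}^\pm(s)$, $\mathrm{RSG}^\pm(s)$ | no | no polynomial number suffices |
| Regular (directed, undirected) | $\mathrm{RDG}(s)$, $\mathrm{RG}(s)$ | yes | no number suffices |

Table 1: Learning from endpoints at fixed degree $s\ge3$

A random in-regular graph has linearly many dead ends, so a walk on it needs a convention. Chen confines the walk to the irreducible component. We use the PageRank convention instead, with a uniform start and a geometric length, which makes the whole graph visible. All our theorems concern this walk.

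### Related works

The closest work we know is a report of Courtillat-Piazza [5] on reconstructing a nearly regular digraph from its PageRank and some of its edges. It proves that this problem is NP-complete, and it tests a backtracking algorithm and a subset-sum approximation. Our algorithm also treats the PageRank equations as subset-sum problems. Our contribution is to prove that on a random in-regular graph they identify the edges, with no edge given and in the presence of noise, and to determine how much data is needed.

Other reconstruction theorems use a matrix of measurements. Hoskins, Musco, Musco and Tsourakakis [8] recover a graph from all $n^2$ personalized PageRank scores. Liu and Siemons [11] recover almost every graph from its exact $n\times n$ walk matrix. Kumar, Tomkins, Vassilvitskii and Vee [10] use a single stationary vector, but they know the graph and infer its transition probabilities.

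The limiting law of PageRank on sparse random digraphs was obtained through tree approximations by Chen, Litvak and Olvera-Cravioto [4] and by Garavaglia, van der Hofstad and Litvak [6]. Such an approximation is the first step of our induction. The later steps reach scales far below its error.

## 2 Endpoints of random paths on random regular graphs

This section states the results and outlines the arguments. Complete proofs are in the appendices.

### 2.1 Preliminaries

Fix $s\ge3$ and $\alpha\in(0,1)$, both known to the learner. The vertex set is $V=\{1,\dots,n\}$. *With high probability* (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

In $\mathrm{RMG}^-(s)$ every vertex owns $s$ numbered *slots*, one for each incoming edge. Each slot $e$ chooses a *source* $\sigma(e)\in V$ uniformly and independently. We call $\sigma$ a *configuration*. The model $\mathrm{RMG}^+(s)$ is the transpose, and $\mathrm{RMG}^\pm(s)$ is the sum of independent copies of the two. The models $\mathrm{RDG}(s)$ and $\mathrm{RG}(s)$ are uniform $s$-regular digraphs and undirected graphs.

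Each RSG model is the corresponding RMG model conditioned on simplicity. That event has probability bounded away from zero, so every w.h.p. statement transfers from RMG to RSG.

Write $d_u$ for the out-degree of $u$, and call $u$ a *sink* if $d_u=0$. Give each edge leaving $u$ the weight $\alpha/d_u$, and give each walk the product of its edge weights. Let $Q(u,v)$ be the total weight of the edges from $u$ to $v$. Put
$$R=\sum_{t\ge0}Q^t,\qquad x_v=\sum_uR(u,v).$$
Thus $x_v$ is the total weight of all walks ending at $v$. The *flow* through a slot $e$ is $y_e=\alpha x_{\sigma(e)}/d_{\sigma(e)}$, and
$$x_v=1+\sum_{e\text{ a slot of }v}y_e.\tag{1}$$

A *random path* starts at a uniform vertex and attempts $\ell\ge0$ steps with probability $(1-\alpha)\alpha^\ell$. Each step follows a uniform outgoing edge. If the path is at a sink with steps remaining, its endpoint is recorded as $\bot$. The endpoint is therefore $v\in V$ with probability
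$$p(v)=(1-\alpha)x_v/n.$$
Conditioned on not being $\bot$, its law is the usual PageRank vector $\pi=x/\|x\|_1$.

Let $\Gamma(v)$ be the set of in-neighbors of $v$ other than $v$. A learner receives $m$ independent endpoints and outputs a set for each vertex. It *recovers* $v$ if that set is $\Gamma(v)$. *Exact recovery* means recovering every vertex. This determines a simple graph completely, and a multigraph up to loops and multiplicities.

### 2.2 The main theorem

**Theorem 1** *Fix $s\ge3$ and $\alpha,\delta\in(0,1)$.*

1. *For $\mathrm{RMG}^-(s)$ and $\mathrm{RSG}^-(s)$, a polynomial-time learner achieves exact recovery w.h.p. from $n^{2s+3+\delta}$ endpoints. From $n^{2s+1+\delta}$ endpoints it recovers all but $n^{1-\delta/4}$ vertices w.h.p.*
2. *For the same models, every learner with $n^{2s+3-\delta}$ endpoints fails at exact recovery w.h.p. Every learner with $n^{2s+1-\delta}$ endpoints fails on at least $\delta n/(4s)$ vertices w.h.p.*
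3. *For the other six models and every constant $K$, every learner with $n^K$ endpoints fails at exact recovery w.h.p.*

Parts 2 and 3 place no limit on running time. Exact recovery needs $s\ge3$. When $s=2$, with probability bounded away from zero two vertices have the same in-neighbors, and exchanging their names leaves $p$ unchanged.

### 2.3 Anti-concentration on $\mathrm{RMG}^-(s)$ and $\mathrm{RSG}^-(s)$

The learner will try all $n^{s+1+o(1)}$ possible instances of equation (1). We must show that a wrong instance is nearly satisfied with probability well below $n^{-s-1}$. For general $\alpha$, a tree approximation is accurate only to a small power of $1/n$. Resampling the slots of one vertex gives only $n^s$ outcomes, and it also changes values throughout the graph.

Fix an integer $q$. Define the *energy* $\mathcal E(\varepsilon)$ to be the fraction of $2q$-tuples of slots satisfying
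$$|y_{e_1}+\dots+y_{e_q}-y_{e_{q+1}}-\dots-y_{e_{2q}}|\le\varepsilon.$$

**Theorem 2** *Fix $K>0$ and $q\ge2K$. For $\mathrm{RMG}^-(s)$ and $\mathrm{RSG}^-(s)$, w.h.p. $\mathcal E(n^{-K})\le n^{-K+o(1)}$.*

The proof uses *funnels*, which are roots of small in-trees whose other vertices have out-degree one. The value at a funnel is an affine function of a sum of many flows. We resample these flows by shuffling them with the edges that enter sinks. This preserves all degrees, and it affects the rest of the graph, apart from the tree and the sinks, only through the value at the funnel.

An energy bound at scale $\varepsilon$ therefore makes the value at a funnel anti-concentrated at scale $\varepsilon$. A vertex far downstream feels that value with a small coefficient $\lambda$, and this gives an energy bound at scale $\lambda\varepsilon$. We can take $\lambda$ to be a fixed power of $1/n$, so finitely many rounds suffice. The details are in Appendices A and B.

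### 2.4 Lower bounds

The exponent $2s+1$ comes from comparing the number of graphs with the number of distinguishable endpoint laws. For the exponent $2s+3$ we use Theorem 2 again. It supplies many ways to replace all in-neighbors of a sink while barely changing its value. In the out-regular and $s$-in $s$-out models, vertices of large in-degree have more possible neighborhoods than polynomial accuracy can distinguish. Appendices D and E contain these proofs.

## 3 Reconstructing random in-regular graphs from endpoints

### 3.1 Preliminaries

Put $a=2s+2$, and write $xf=\sum_vx_vf(v)$ for $f:V\to\mathbb R$. A *guess at $v$* is a function
$$f=\mathbf 1_v-\alpha\sum_{i=1}^s\frac{\mathbf 1_{u_i}}{c_i}\qquad\text{with } f(v)\ge1-\alpha,$$
where $u_i\in V$ and the $c_i$ are integers between $1$ and $\log n$. It is positive only at $v$, and negative exactly on $U(f)=\{u_1,\dots,u_s\}\setminus\{v\}$. Also $\|f\|_1\le a/2$. The guess is *wrong* if $\Gamma(v)\not\subseteq U(f)$.

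W.h.p. all out-degrees are at most $\log n$. The actual sources and their degrees then give a *true guess* at each $v$. It has $U(f)=\Gamma(v)$, and $xf=1$ by (1).

### 3.2 The learning algorithm

The algorithm has one parameter $\varepsilon$.

1. Estimate $x$ from the endpoint frequencies, obtaining $\hat x$ with $\|\hat x-x\|_\infty\le\varepsilon/a$.
2. Accept each guess $f$ for which $|\hat xf-1|\le\varepsilon/2$.
3. For each $v$, output the intersection of $U(f)$ over all accepted guesses at $v$.

This takes $O(m+n^{s+1}\log^sn)$ arithmetic operations. True guesses are accepted, so $v$ is recovered unless a wrong guess at $v$ is accepted. Appendix C shows that $\varepsilon=n^{-s-1-\delta/3}$ gives exact recovery, and that $\varepsilon=n^{-s-\delta/3}$ recovers all but $n^{1-\delta/4}$ vertices.

In Kearns' statistical query model [9], step 1 needs only $n$ nonadaptive queries. Tolerances $n^{-s-2-\delta}$ and $n^{-s-1-\delta}$ suffice in the two cases.

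The frequency of $\bot$ tells the algorithm the normalization $\|x\|_1$. With higher accuracy it can do without this number.

**Theorem 3** *Fix $s\ge3$ and $\alpha,\delta\in(0,1)$. There is a polynomial-time algorithm that, w.h.p. over $\mathrm{RMG}^-(s)$ or $\mathrm{RSG}^-(s)$, achieves exact recovery from every vector $\hat\pi$ with $\|\hat\pi-\pi\|_\infty\le n^{-2s-3-\delta}$.*

## 4 Other applications and discussion

Theorem 3 bears on the privacy question of [8]. Publishing one centrality score per vertex, with logarithmically many digits, can disclose every link of a sparse network. The number of digits is optimal up to a constant factor, because the graph carries about $sn\log_2n$ bits.

Two questions remain open. The first is whether the stationary distribution of Chen's restricted walk determines the irreducible component of a random in-regular graph. Our proof uses both the damping and the sinks, and that walk has neither. The second is whether recovery from $\hat\pi$ is possible in time $n^{o(s)}$.

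## Appendix A Typical in-regular graphs

Appendices A–D concern $\mathrm{RMG}^-(s)$ with $n$ large. Given $q$, fix $h\ge2$ such that $k=s^h\ge2q$. Put
$$r=\lfloor\tfrac1{10}\log_sn\rfloor,\qquad h_0=\lceil2\log_s\log n\rceil,\qquad L=\exp\big((\log\log n)^3\big).$$
We write $X\lesssim Y$ for $X\le L^{O(1)}Y$. Constants may depend on all fixed parameters. Note that $L=n^{o(1)}$, while $(\log n)^{O(h_0)}=o(L)$.

For a vertex $z$, let $T_0=\{z\}$, and let $T_{j+1}$ be the set of sources of the slots of $T_j$. We call $z$ a *funnel* if all vertices of $T_1,\dots,T_{h-1}$ differ from $z$ and have out-degree one. These vertices form its *body*. Together with $z$ they form a complete $s$-ary tree. The $k$ slots of $T_{h-1}$ are the *inlets* of $z$. By (1),
$$x_z=\sum_{j=0}^{h-1}(\alpha s)^j+\alpha^{h-1}\sum_{e\text{ inlet}}y_e.\tag{2}$$

To *explore* from a list of roots to depth $\ell$, we reveal in breadth-first order the sources of all slots of vertices at depth less than $\ell$. A *collision* is a source, or a root, that has already been seen. The other revealed edges form a forest, in which a source is a child of the owner of its slot.

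With boundedly many fixed distinct roots, or independent uniform roots, an exploration to depth at most $r+1$ reveals $O(n^{1/10})$ slots. Hence, for fixed $j$,
$$\Pr[\text{at least }j\text{ collisions}]=O(n^{-4j/5}).\tag{3}$$

**Lemma 1** *W.h.p. the configuration has the following properties, in which case we call it typical.*

- *(T1) All out-degrees are at most $\log n$, and there are at least $e^{-s}n/2$ sinks.*
- *(T2) $x_v\le\log^5n$ for every $v$.*
- *(T3) Every exploration to depth $r$ from at most $a$ distinct roots has fewer than $2a$ collisions.*
- *(T4) No set of at most $\log\log n$ vertices spans more edges than it has vertices.*
- *(T5) If an exploration from one vertex to depth $h_0+h$ has no collision, then some vertex at depth $h_0$ is a funnel.*

**Proof** (T1) follows from binomial tail bounds and the bounded differences inequality. (T3) follows from (3) and a union bound over $O(n^a)$ sets of roots. The failure probability of (T4) is at most
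$$\sum_{j\le\log\log n}n^j\,2^{sj}(j/n)^{j+1}=o(1).$$

For (T5), condition on a collision-free exploration. A vertex at depth $h_0$ is a funnel if no unrevealed slot chooses one of its descendants in generations $1,\dots,h-1$. These sets of descendants are disjoint and have fewer than $k$ elements each. Test them in turn. Whatever the earlier outcomes, each test succeeds with probability at least $(1-2k/n)^{sn}=\Omega(1)$. There are at least $\log^2n$ tests, so all fail with probability $o(1/n)$.

For (T2) we use the method of generating several walks together with the graph, as in [2]. Given the out-degrees, the graph is a uniform matching of outgoing half-edges to slots. Let $T=\lceil\log n/\log(1/\alpha)\rceil$ and $j=\lceil\log n\rceil$. Let $p'(v)$ be the part of $p(v)$ due to paths of length at most $T$, so that $p(v)\le p'(v)+1/n$.

Run $j$ paths one after another for at most $T$ steps each, revealing the matching as needed. Each path meets the $O(\log^2n)$ vertices of the earlier paths with conditional probability $O(\log^3n/n)$. Thus, for a constant $C$,
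$$\mathbf E\sum_vp'(v)^j\le(C\log^3n/n)^{j-1}.$$
By Markov's inequality, $\max_vp'(v)\le\log^4n/n$ w.h.p. This gives (T2). ■

## Appendix B Proof of Theorem 2

### B.1 Energy and concentration

The first lemma bounds concentration by a count of additive coincidences, in the spirit of Halász [7].

**Lemma 2** *Fix a configuration and $\eta\ge\varepsilon>0$.*

1. *$\mathcal E(\eta)=O(\eta/\varepsilon)\,\mathcal E(\varepsilon)$.*
2. *Draw a bounded number of slots, at least $2q$, uniformly from a set of $\Omega(n)$ slots, with or without replacement. The sum of their flows lies in a given interval of length $\eta$ with probability $O(\eta/\varepsilon)\,\mathcal E(\varepsilon)$.*

**Proof** Let $X$ and $X'$ be independent, each a sum of the flows of $q$ independent uniform slots. Put $b_i=\Pr[i\varepsilon\le X<(i+1)\varepsilon]$, so that $\sum_ib_i^2\le\mathcal E(\varepsilon)$. By Cauchy–Schwarz, $\sum_ib_ib_{j\pm i}\le\mathcal E(\varepsilon)$ for every $j$. Hence $X\pm X'$ lies in any given interval of length $\eta$ with probability $O(\eta/\varepsilon)\mathcal E(\varepsilon)$.

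This proves part 1. For part 2, condition on all but $2q$ draws. The law of the remaining draws is at most a constant times the uniform law on $2q$-tuples. ■

### B.2 The first scale

Put $\kappa=\min\{\frac12,\frac1{20}\log_s(1/\alpha)\}$. If $n^{-\kappa}\le\lambda\le1$, then $\alpha^r=O(\lambda^2)$.

**Lemma 3** *If $n^{-\kappa}\le\lambda\le1$, then $\mathbf E\,\mathcal E(\lambda)=O(\lambda)$.*

**Proof** Let $D$ have the law of $1+\mathrm{Poisson}(s)$. Define $Y_0=0$ and
$$Y_{j+1}=\frac\alpha D\big(1+Y_j^{(1)}+\dots+Y_j^{(s)}\big),$$
where the variables on the right are independent. When built on a common tree, the $Y_j$ increase to a limit $Y$. Since $s\,\mathbf E[1/D]=1-e^{-s}<1$, we have $\mathbf E[Y-Y_r]=O(\alpha^r)$.

We first show that $Y$ has a bounded density, by the usual method for such recursions (see [12]). Its characteristic function satisfies
$$|\phi(t)|\le\mathbf E\,|\phi(\alpha t/D)|^3.\tag{4}$$
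As $Y$ is not constant, $|\phi(t)|\le1-ct^2$ on some interval $[0,t_0]$, with $c>0$. Choose $B$ so large that $\gamma=c(\alpha t_0/B)^2$ satisfies $\Pr[D>B]\le\gamma\le1/3$. Then $|\phi|\le1-\gamma$ on $[\alpha t_0/B,t_0]$. If this bound holds on $[\alpha t_0/B,T]$ with $T\ge t_0$, then (4) extends it up to $T/\alpha$, because $(1-\gamma)^3+\gamma\le1-\gamma$. So it holds for all $t\ge t_0$.

Let $\psi(T)=\sup_{t\ge T}|\phi(t)|$. For large $T$, (4) gives
$$\psi(T^2)\le\psi(T)^3+\Pr[D>\alpha T]\le\psi(T)^3+e^{-T}.$$
Since $\psi(t_0)<1$, this forces $\psi(T)\to0$. For a large fixed $T$, induction now gives $\psi(T^{2^j})\le4^{-(5/2)^j}$ for all $j\ge0$. Hence $\phi$ is integrable, and $Y$ has a bounded density.

Now let $y'_e$ be the part of $y_e$ due to walks of length at most $r$ with last edge $e$. In every configuration, $\sum_e(y_e-y'_e)=O(n\alpha^r)$.

Choose $2q$ independent uniform slots and explore from their owners to depth $r$. By (3), with probability $1-O(n^{-4/5})$ there is no collision. Each nonroot vertex found then has out-degree one plus the number of unrevealed slots choosing it. These $O(n^{1/10})$ numbers are jointly within total variation distance $O(n^{-4/5})$ of independent $\mathrm{Poisson}(s)$ variables.

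Thus the $y'_{e_i}$ can be coupled to independent copies of $Y_r$, with failure probability $O(n^{-4/5})$. Applying Markov's inequality to the two truncation errors gives
$$\mathbf E\,\mathcal E(\lambda)\le\Pr\Big[\Big|\sum_{i=1}^{2q}\pm Y^{(i)}\Big|\le3\lambda\Big]+O(\alpha^r/\lambda)+O(n^{-4/5})=O(\lambda).\qquad■$$

### B.3 Shuffling the inlets of a funnel

Let $f:V\to\mathbb R$ have support of bounded size. A *lever* for $f$ is a funnel $z$ that is not a sink and whose body avoids $\operatorname{supp}f$. Its *slope* is
$$\beta=(Rf)(z)/R(z,z).$$
Note that $1\le R(z,z)\le1/(1-\alpha)$.

The *pool* consists of the inlets of $z$ and the slots of all sinks outside $\operatorname{supp}f$. Permuting the sources within the pool preserves the out-degrees, the body and the pool. So the configurations in which $z$ is a lever for $f$ split into orbits, which we call *classes*. Conditioned on a class, the configuration is obtained from any fixed member by a uniform permutation of the pool.

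**Lemma 4** *The slope is constant on each class. Let $\mathcal G$ be the event that the configuration is typical and $\mathcal E(\varepsilon)\le\rho$. For every class $\mathcal C$ that meets $\mathcal G$ and has $\beta\ne0$:*

1. *for all $t\in\mathbb R$ and $\eta>0$,*
$$\Pr\big[\mathcal G,\ |xf-t|\le\eta\ \big|\ \mathcal C\big]=O\Big(\rho\Big(1+\frac\eta{|\beta|\varepsilon}\Big)\Big);$$
2. *$xf$ varies by $O(|\beta|\log^5n)$ over $\mathcal C$.*

**Proof** Call a vertex *outer* if it is neither in the body nor a sink outside $\operatorname{supp}f$. All vertices of $\operatorname{supp}f$ and all sources of pool slots are outer. For an outer vertex $v$, split each walk to $v$ at its last visit to $z$. This gives
$$x_v=A_v+B_vx_z.\tag{5}$$
Here $A_v$ is the total weight of the walks to $v$ that avoid $z$. The coefficient $B_v=R(z,v)/R(z,z)\le1/(1-\alpha)$ is the total weight of the walks from $z$ to $v$ that do not return to $z$.

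None of the walks counted by $A_v$ or $B_v$ uses a pool slot. Indeed, a walk that enters a sink ends there, and a walk that uses an inlet either ends in the body or continues to $z$. So $A_v$ and $B_v$ are constant on $\mathcal C$. Consequently $\beta=\sum_vf(v)B_v$ and $xf-\beta x_z$ are constant on $\mathcal C$.

For part 1 we may assume that some $\sigma^*\in\mathcal C\cap\mathcal G$ has $|x^*f-t|\le\eta$. Any $\sigma\in\mathcal C$ with $|xf-t|\le\eta$ then has $|x_z-x_z^*|\le2\eta/|\beta|$. By (5), $|x_u-x_u^*|=O(\eta/|\beta|)$ for every source $u$ of a pool slot. By (2), the sum
$$\sum_{e\text{ inlet}}\alpha x^*_{\sigma(e)}/d_{\sigma(e)}$$
must therefore lie in a fixed interval of length $O(\eta/|\beta|)$. This is a sum of $k$ flows of the fixed configuration $\sigma^*$, drawn without replacement from the pool. The pool has $\Omega(n)$ slots by (T1), so Lemma 2 applies.

For part 2, take any $\sigma^*\in\mathcal C\cap\mathcal G$. Then $A_u\le x_u^*\le\log^5n$ for every outer $u$. Substitute (5) into (2). The coefficient of $x_z$ on the right is the total weight of first returns to $z$, which is at most $\alpha$. Hence $0\le x_z=O(\log^5n)$ throughout $\mathcal C$. ■

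### B.4 Induction on the scale

Choose an integer $J\ge K/\kappa$ and put $\lambda=n^{-K/J}$. We prove that $\mathcal E(\lambda^j)\lesssim\lambda^j$ w.h.p. for $j=0,\dots,J$. The case $j=0$ is trivial.

Assume the claim for some $j<J$, and put $\varepsilon=\lambda^j$. Let $\mathcal G$ be the event that the configuration is typical and $\mathcal E(\varepsilon)\le L^C\varepsilon$, where the constant $C$ is chosen so that $\mathcal G$ holds w.h.p.

Choose independent uniform slots $e_1,\dots,e_{2q}$, with sources $u_1,\dots,u_{2q}$. Put
$$f=\alpha\sum_{i\le q}\frac{\mathbf 1_{u_i}}{d_{u_i}}-\alpha\sum_{i>q}\frac{\mathbf 1_{u_i}}{d_{u_i}}.$$
Then $\mathcal E(\eta)=\Pr[\,|xf|\le\eta\mid\sigma]$.

*Finding a lever.* Explore from the owners of the chosen slots to depth $r+1$. A collision involves at most two of the $2q$ trees. By (3), except with probability $O(n^{-4q/5})=O(n^{-K})$, some tree is involved in no collision. Suppose this is tree $i$, and suppose the configuration is typical.

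For a descendant $w$ of $u_i$, let $W(w)$ be the weight of the tree path from $w$ to $u_i$. This path is the only walk of length at most $r$ from $w$ to $\operatorname{supp}f$. Thus
$$(Rf)(w)=f(u_i)W(w)+O(\lambda^2).$$

Starting from $u_i$, repeatedly move to the source of the first slot, and stop at the first vertex $w$ with $W(w)\le\lambda$. This takes at most $r/2+2$ steps, and $W(w)\ge\alpha\lambda/\log n$. By (T5) there is a funnel $z$ exactly $h_0$ generations below $w$. It is a lever for $f$, and
$$\lambda(\alpha/\log n)^{h_0+2}\le|f(u_i)|W(z)\le\lambda\alpha^{h_0}.$$
Its slope therefore satisfies
$$\lambda/L\le|\beta|\le\lambda.\tag{6}$$

*Using the lever.* Condition on the out-degrees and on $u_1,\dots,u_{2q}$, which fixes $f$. The configuration is still uniform among those with these out-degrees.

An *address* consists of a vertex of $\operatorname{supp}f$ and a sequence of slot numbers, made of at most $r$ ones followed by $h_0$ arbitrary numbers. There are $(\log n)^{O(1)}$ addresses. For a fixed address, let $\mathcal F$ be the event that following it backwards visits distinct vertices and ends at a lever satisfying (6). The lever found above is reached in this way.

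The event $\mathcal F$ is a disjoint union of classes. To see this, consider the path from the lever $z$ to the vertex of $\operatorname{supp}f$. It contains no sink. It also contains no body vertex, since it ends outside the body and does not return to $z$. So it uses no pool slot, and it is the same throughout the class.

Consider a class in $\mathcal F$ that contains a member of $\mathcal G$ with $|xf|\le\lambda\varepsilon$. By Lemma 4(1) and (6), such members make up a fraction $\lesssim\varepsilon$ of the class. By Lemma 4(2), every member of the class has $|xf|\le L\lambda$. Therefore
$$\Pr[\mathcal G,\ \mathcal F,\ |xf|\le\lambda\varepsilon]\lesssim\varepsilon\,\Pr[\,|xf|\le L\lambda\,].$$

Sum over addresses and remove the conditioning. Lemmas 2 and 3 give
$$\mathbf E\big[\mathbf 1_{\mathcal G}\,\mathcal E(\lambda\varepsilon)\big]\lesssim\varepsilon\,\mathbf E\,\mathcal E(L\lambda)+n^{-K}\lesssim\lambda\varepsilon.$$
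Markov's inequality, with one further factor $L$, completes the induction. The case $j=J$ is Theorem 2. ■

## Appendix C Proofs of Theorem 1(1) and Theorem 3

### C.1 Wrong guesses have levers

Call $f$ *short* if $|\operatorname{supp}f|\le a$ and $\|f\|_\infty\le a$. Call it *sensitive* if it has a lever with $|\beta|\ge1/L$.

**Lemma 5** *There is a constant $C_1$ such that the following holds in every typical configuration. If a short $f$ agrees with a wrong guess at $v$ on all vertices within undirected distance $C_1$ of $v$, then $f$ is sensitive.*

**Proof** Put $g=Rf$, so that $f=g-Qg$. Let
$$\theta_j=(\log n)^{-2j},\qquad S_j=\{u:|g(u)|\ge\theta_j\}.$$
Fix $b$ with $s^b>5a$, and put $C_0=5a(b+1)$ and $C_1=(s+1)C_0$.

*Case 1: $|S_{C_0+2}|>C_0$.* Explore from $\operatorname{supp}f$ to depth $r$. Mark the roots and both ends of every collision edge. By (T3), at most $5a$ vertices are marked.

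For $\ell\le r$, a vertex not found at depth less than $\ell$ has $|g|=O(\alpha^\ell)$. So all vertices of $S_{C_0+2}$ have depth $O(\log\log n)$. At most $C_0$ vertices have a marked descendant in generations $0,\dots,b$, so some $u\in S_{C_0+2}$ has none. Among its $s^b$ descendants in generation $b$, some vertex $w$ has no marked descendant at all.

By (T5) there is a funnel $z$ exactly $h_0$ generations below $w$. Its body is unmarked, so $z$ is a lever. Every vertex $u'$ on the path from $z$ to $u$ is unmarked, so $f(u')=0$ and the edge to its parent is its only revealed outgoing edge. Hence
$$g(u')=\frac\alpha{d_{u'}}\,g(\text{parent of }u')+O(\alpha^r).$$
It follows that $|g(z)|\ge\theta_{C_0+2}(\alpha/\log n)^{b+h_0}-O(\alpha^r)$, which gives $|\beta|\ge1/L$.

*Case 2: $|S_{C_0+2}|\le C_0$.* We show that this is impossible. For some $1\le j\le C_0+1$ we have $S_j=S_{j+1}$. Consider the graph formed by all edges with head in $S_j$. It contains $v$, since otherwise $|f(v)|\le2\theta_{j+1}$.

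Let $H$ be its connected component containing $v$, ignoring directions. Put $S=S_j\cap V(H)$ and $\partial S=V(H)\setminus S$. Since $|V(H)|\le C_1$, the function $f$ agrees on $H$ with the wrong guess, which we call $f_0$. Since $H$ has $s|S|$ edges, (T4) gives
$$|\partial S|\ge(s-1)|S|.\tag{7}$$

The identity $f=g-Qg$ gives two sign rules.

- (i) If $u\in\partial S$ and $g$ has the same sign at all out-neighbors of $u$ in $S$, then $f(u)$ has the opposite sign. Those neighbors contribute at least $\alpha\theta_j/\log n$ in absolute value, and all other terms contribute at most $2\theta_{j+1}$.
- (ii) If $g$ is positive somewhere on $S$, then so is $f$. Indeed, $f\ge(1-\alpha)g$ at a maximizer of $g$ on $S$. The same holds for negative values.

If $g<0$ on $S$, then $f>0$ on $\partial S$, which has at least two vertices. But a guess has only one positive entry.

If $g>0$ on $S$, then $v\in S$ by (ii) and $\partial S\subseteq U(f_0)$ by (i). By (7), $(s-1)|S|\le s$, so $S=\{v\}$. Then $\Gamma(v)=\partial S\subseteq U(f_0)$, although $f_0$ is wrong.

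Finally, suppose $g$ takes both signs on $S$. By (ii) so does $f$, and hence at most $s-1$ vertices of $\partial S$ lie in its support. Let $b_1$ count the vertices of $\partial S$ with exactly one edge into $S$. Rule (i) gives $b_1\le s-1$. Counting edges and using (7),
$$b_1\ge2|\partial S|-s|S|\ge(s-2)|S|.$$
This forces $s=3$, $|S|=2$, $b_1=2$ and $|\partial S|=4$. The other two vertices of $\partial S$ each send two edges into $S$, and $f$ vanishes on them. By (i), each sends one edge to each vertex of $S$.

The third edge into the vertex of $S$ where $g<0$ must then come from a vertex counted by $b_1$. By (i), $f$ is positive there. Since $f$ is also positive somewhere on $S$, we again have two positive entries, a contradiction. ■

**Lemma 6** *Fix $K>0$ and $q\ge2K$. There is an event $\mathcal G$ of probability $1-o(1)$, on which the configuration is typical, such that uniformly over fixed short $f$ and real $t$,*
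$$\Pr\big[\mathcal G,\ f\text{ is sensitive},\ |xf-t|\le n^{-K}\big]\lesssim n^{-K}.$$

**Proof** Let $\mathcal G$ be the event that the configuration is typical and satisfies the bound $\mathcal E(n^{-K})\lesssim n^{-K}$ of Appendix B.4. By Lemma 4(1), the probability in question is
$$\lesssim n^{-K}\sum_z\Pr\big[z\text{ is a lever for }f\text{ with }|\beta|\ge1/L\big].$$
Every such $z$ has a walk of length $O(\log L)$ to $\operatorname{supp}f$. In-degrees equal $s$, so each configuration has at most $L^{O(1)}$ such vertices. ■

### C.2 Proof of Theorem 1(1)

Let $\hat x_v$ be $n/(1-\alpha)$ times the observed frequency of $v$. For the sample sizes in the theorem, (T2) and Chernoff's bound give, w.h.p.,
$$\|\hat x-x\|_\infty=O\big(\sqrt{n/m}\,\log^4n\big).$$
Take $\varepsilon=n^{-s-1-\delta/3}$ when $m=n^{2s+3+\delta}$, and $\varepsilon=n^{-s-\delta/3}$ when $m=n^{2s+1+\delta}$. In both cases step 1 of the algorithm succeeds w.h.p., and then every accepted guess has $|xf-1|\le\varepsilon$.

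There are at most $n^{s+1}\log^sn$ guesses. Apply Lemmas 5 and 6 with $n^{-K}=\varepsilon$. On $\mathcal G$, the expected number of wrong guesses with $|xf-1|\le\varepsilon$ is $\lesssim n^{s+1}\varepsilon$. This is $n^{-\delta/3+o(1)}$ in the first case and $n^{1-\delta/3+o(1)}$ in the second. Markov's inequality proves both claims. ■

### C.3 Proof of Theorem 3

Put $\tau=n^{-2s-3-\delta}$. Say that a guess $f$ *fits* $t$ if $|\hat\pi f-t|\le a\tau$. Let $t$ range over the values $\hat\pi f$ of the guesses at vertex $1$. Call $t$ *viable* if every vertex has a guess that fits it. For each $v$, output the intersection of $U(f)$ over all guesses at $v$ that fit some viable $t$.

Every true guess has $\pi f=1/\|x\|_1$, so all true guesses fit a common viable $t$. It remains to exclude wrong guesses.

Suppose a wrong guess $f_1$ at $v_1$ fits a viable $t$. W.h.p. the configuration is typical and at least half of the vertices have $|\Gamma(v)|=s$. By (T1) we can choose such a vertex $v_2$ at undirected distance greater than $C_1+1$ from $\operatorname{supp}f_1$. Let $f_2$ be a guess at $v_2$ that fits $t$.

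If $f_2$ is wrong, Lemma 5 applies to $f_2-f_1$ at $v_2$. Otherwise $U(f_2)=\Gamma(v_2)$, and Lemma 5 applies to $f_1-f_2$ at $v_1$. In either case $f_1-f_2$ is sensitive, and
$$|x(f_1-f_2)|=O(n\tau)\le n^{-2s-2-\delta/2}.$$
There are $\lesssim n^{2s+2}$ pairs of guesses. By Lemma 6, w.h.p. no pair has both properties. This event does not depend on $\hat\pi$. ■

## Appendix D Proof of Theorem 1(2)

### D.1 Recovering almost all vertices

We use Shtarkov's maximum-likelihood sum [13]. Let $m=\lfloor n^{2s+1-\delta}\rfloor$ and
$$\Sigma=\sum_{w}\max_p\prod_{i=1}^mp(w_i).$$
Here $w$ ranges over sequences of $m$ endpoints, and $p$ ranges over distributions on the $n+1$ outcomes. Group the sequences by their outcome counts $m_0,\dots,m_n$. Stirling's bounds give
$$\Sigma\le e\sqrt m\sum_{m_0+\dots+m_n=m}\ \prod_i(1+m_i)^{-1/2}\le e^{n+1}\sqrt m\,\Big(\sum_{j\ge0}\frac{e^{-jn/m}}{\sqrt{1+j}}\Big)^{n+1}.$$
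The inner sum is at most $1+2\sqrt{m/n}$. Hence $\Sigma\le n^{(s-\delta/2+o(1))n}$.

Put $\gamma=\delta/(4s)$. The slots of different vertices are independent, so a fixed output is correct at $(1-\gamma)n$ or more vertices with probability at most
$$P_0=2^n\Big(\frac{s+1}n\Big)^{s(1-\gamma)n}=n^{-(s-\delta/4-o(1))n}.$$
Summing over $w$, a deterministic learner does this well with probability at most $P_0\Sigma=o(1)$. The same bound follows for randomized learners by averaging. ■

### D.2 Exact recovery

Put $\varepsilon=n^{-s-1+\delta/4}$ and $q=2s+2$. Split $V$ into fixed parts $V_0,\dots,V_s$ of nearly equal size.

A *spare* is a sink outside $V_0$ that is a funnel. A *collector* is a sink in $V_0$ whose $i$-th slot, for each $i$, has as its source a funnel in $V_i$ of out-degree one. A *unit* is a spare or an in-neighbor of a collector. Distinct units have disjoint bodies. Let $I$ be the set of all their inlets.

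Consider two reversible moves.

- A *shuffle* permutes the sources within $I$.
- An *exchange* chooses a collector $v$ and a spare $u_i\in V_i$ for each $1\le i\le s$, and makes $u_i$ the source of the $i$-th slot of $v$. The former sources become spares.

No edge leaves the set formed by the collectors, the units and their bodies, and no source of a slot in $I$ lies in that set. Both moves therefore preserve the collectors, the units, the number of spares in each part, and the multiset of flows on $I$. An exchange changes $x$ only at $v$. By (2), the change is $\alpha^h$ times a difference of two sums of $sk$ flows.

W.h.p. there are $\Omega(n)$ collectors and $\Omega(n)$ spares in each of $V_1,\dots,V_s$. This follows from Chebyshev's inequality and the Poisson coupling in Lemma 3, used with one and with two roots. Also, w.h.p. all flows are at most $\log^5n$ and $\mathcal E(\varepsilon)\lesssim\varepsilon$.

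Fix a configuration with these properties, and condition on the set of configurations reachable from it by moves. The flows on $I$ are then uniformly permuted, and Lemma 2 applies to them. Call an exchange *close* if it changes $x_v$ by at most $\varepsilon$. Let $X$ count the close exchanges, and put $\mu=\mathbf EX$.

*First moment.* Suppose first that the $2sk$ flows of an exchange were drawn with replacement. The two sums would be independent and identically distributed in $[0,sk\log^5n]$. By Cauchy–Schwarz, they would differ by at most $\varepsilon$ with probability $\Omega(\varepsilon/\log^5n)$.

Draws with a repeated slot contribute negligibly to this. Each pattern of repetitions has probability $O(1/n)$. If the pattern has at least $4q$ unrepeated draws, then $2q$ of them lie in the same sum, and Lemma 2 bounds its contribution by $\lesssim\varepsilon/n$. Every other pattern has probability $O(n^{-(sk-2q)})=O(n^{-4q})$.

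So each exchange is close with the same probability $P=\Omega(\varepsilon/\log^5n)$. There are $\Theta(n^{s+1})$ exchanges, and hence $\mu\to\infty$.

*Second moment.* Two exchanges with no common collector or spare use disjoint inlets. They are both close with probability at most $(1+O(1/n))P^2$.

Each exchange shares a collector or a spare with $O(n^s)$ others. Each of those uses a unit that the first does not, so by Lemma 2 it is close with conditional probability $\lesssim\varepsilon$. Thus
$$\operatorname{Var}X\le O(\mu^2/n)+\mu\big(1+n^{s+o(1)}\varepsilon\big)=o(\mu^2).$$

*Conclusion.* A close exchange changes the endpoint law only at $v$ and $\bot$, by at most $\varepsilon/n$. Both outcomes have probability $\Omega(1/n)$, so the Kullback–Leibler divergence per sample is $O(\varepsilon^2/n)$. For $m\le n^{2s+3-\delta}$ we have $m\varepsilon^2/n\le n^{-\delta/2}$. The two laws of the whole sample are therefore at total variation distance $o(1)$.

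Let $\xi(\sigma)$ be the learner's probability of exact recovery on $\sigma$. Write $\sigma\sim\sigma'$ if the two configurations differ by a close exchange. This relation is symmetric, and the $X(\sigma)$ neighbors of $\sigma$ have distinct correct outputs. Hence
$$\sum_{\sigma'\sim\sigma}\xi(\sigma')\le1+o(1)\,X(\sigma).$$
Averaging over $\sigma$ gives $\mathbf E[X\xi]\le1+o(\mu)$. Therefore
$$\mathbf E\,\xi\le\frac{\mathbf E[X\xi]+\mathbf E|X-\mu|}{\mu}=o(1).\qquad■$$

## Appendix E Proof of Theorem 1(3)

In $\mathrm{RDG}(s)$ and $\mathrm{RG}(s)$ the endpoint is uniform, so the samples are independent of the graph. By symmetry, any fixed set equals $\Gamma(1)$ with probability $o(1)$.

Now consider $\mathrm{RMG}^+(s)$ or $\mathrm{RMG}^\pm(s)$. We may assume that $K$ is a positive integer, and we put $\ell=K+4$. Let $Z$ be the set of vertices that receive exactly $\ell$ edges of the out-regular part. W.h.p. $|Z|=\Omega(n)$ and all out-degrees are at most $\log n$.

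Condition on everything except which vertex of $Z$ each of these $\ell|Z|$ edges enters. There remain
$$\frac{(\ell|Z|)!}{(\ell!)^{|Z|}}=n^{(\ell-o(1))|Z|}$$
equally likely assignments. A given output is correct for at most $(1+\log n)^{\ell|Z|}=n^{o(|Z|)}$ of them.

Split each walk at its last visit to $Z$, as in (5). This gives
$$x_v=A_v+\sum_{z\in Z}x_zB_{zv},\qquad \sum_vB_{zv}\le\frac1{1-\alpha},$$
with coefficients that do not depend on the assignment.

Group the assignments by the values $x_z$, $z\in Z$, rounded down to multiples of $n^{-K-1}$. Since $x_z\le n/(1-\alpha)$, there are at most $n^{(K+3)|Z|}$ groups. Within a group, the endpoint laws differ by $O(n^{-K-1})$ in total variation, so the laws of $n^K$ samples differ by $o(1)$.

Replace the sample law of each assignment by that of a fixed representative of its group. The probability of exact recovery is then at most
$$o(1)+n^{(K+3-\ell+o(1))|Z|}=o(1).\qquad■$$
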